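# Discriminative vs. Generative Linear Classifiers: The Limits of Losses and Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Naïve Bayes is said to need $O(\log n)$ samples where logistic regression needs $O(n)$, with $n$ the feature dimension. This comparison leaves open whether a better loss or regularizer would remove the gap. We answer the question for the two-class Gaussian naïve Bayes model by determining the sample complexity of the *best* discriminative objective. Let $r$ be the class separation and $\epsilon$ the target error. Naïve Bayes needs $O(1+n\log(1/\epsilon)/r^4)$ samples. The best convex objective needs $\Theta(n)$. The best convex objective that rewards larger margins needs $\Theta(n/\epsilon)$, which is the distribution-free rate. Without convexity, and with a completely arbitrary regularizer, the best objective that rewards larger margins needs $\widetilde\Theta(n/(r^2\epsilon))$. In particular, there is a well-specified family on which naïve Bayes needs $O(1)$ samples, while logistic regression needs $\Omega(n/\epsilon)$ under every convex regularizer and $\widetilde\Omega(\sqrt n/\epsilon)$ under every regularizer. The last bound survives oracle selection from a finite list of objectives.

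## 1. Introduction

A linear classifier on fixed features can be obtained by fitting a model of each class, or by minimizing a regularized loss. Ng and Jordan (2001) argued that the first route needs far fewer samples. Zheng et al. (2023), motivated by linear evaluation of pre-trained networks, extended the argument to the logistic loss and to several classes.

Both papers compare an upper bound for naïve Bayes on favorable distributions with a worst-case bound for logistic regression. They do not show that logistic regression is slow *on those favorable distributions*. Sometimes it is not: on well-separated spherical Gaussians, the maximum-margin classifier learns from a constant number of samples (Chatterji and Long, 2021). Even where one discriminative method is slow, the fault might lie with its loss or its penalty. So the underlying question has remained open: does a generative classifier have an advantage that no choice of loss and regularizer can recover, and how large is it?

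Our starting point is a detail in Zheng et al. (2023). Their theory assumes bounded features with variances bounded below. In the simulation that displays their gap, however, half of the features have variance $1$ and half have variance $n$. We show that unknown, unequal variances are enough to defeat every objective in two broad classes. The *convex* objectives are jointly convex in the parameters and the training margins. The *monotone* objectives decrease whenever all training margins increase, and are otherwise arbitrary.

In Section 3, we prove the following sample complexities, under the conditions on $r$ and $\epsilon$ given there.

| Learner | Samples | Attained by |
|---|---|---|
| Naïve Bayes | $O(1+n\log(1/\epsilon)/r^4)$ | |
| Best convex objective | $\Theta(n)$ | least squares |
| Best convex and monotone objective | $\Theta(n/\epsilon)$ | maximum margin |
| Best monotone objective | $\widetilde\Theta(n/(r^2\epsilon))$ | sparse maximum margin |

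The three lower bounds are the contribution of this paper. The upper bounds use standard arguments. In Section 4, we discuss the consequences for the classical comparison.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the coordinatewise product, and $Q(x)=\mathbb P(\mathcal N(0,1)>x)$. Inequalities between vectors are coordinatewise. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

### 2.1 The Model and the Generative Classifier

The label $y$ is uniform on $\{\pm1\}$, and
$$x=\mu+y\,\sigma\circ(\Delta+g),\qquad g\sim\mathcal N(0,I_n),$$
where $\mu,\Delta\in\mathbb R^n$ and $\sigma\in(0,\infty)^n$ are unknown. Let $\mathcal G(n,r)$ be the set of these distributions with $\|\Delta\|\ge r$. Both naïve Bayes and logistic regression are well specified on $\mathcal G(n,r)$.

**Assumption 2.1.** Throughout, $0<\epsilon\le0.01$ and $C_0\Lambda\le r^2\le n$, where $\Lambda=\log(n/\epsilon)$ and $C_0$ is a large absolute constant.

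The notation $\widetilde\Theta,\widetilde\Omega$ hides powers of $\Lambda$. A linear classifier $h=(w,b)$ is *good* if its zero-one error is at most $\epsilon$. A learner *succeeds* if it returns a good classifier. The Bayes error $Q(\|\Delta\|)$ is below $\epsilon^2$, so success amounts to approaching the asymptotic error.

The sample $S=(x_j,y_j)_{j\le m}$ has $m/2$ independent examples from each class, as in few-shot evaluation. The lower bounds hold with the same proofs for i.i.d. labels.

Let $\bar x_\pm$ be the class averages, $\hat\delta=(\bar x_+-\bar x_-)/2$ and $\hat\mu=(\bar x_++\bar x_-)/2$. Let $\hat\sigma_i^2$ be the pooled within-class variances. Naïve Bayes returns $w_i=\hat\delta_i/\hat\sigma_i^2$ and $b=-\langle w,\hat\mu\rangle$.

### 2.2 Discriminative Rules

The margin vector $z(h,S)\in\mathbb R^m$ has entries $y_j(\langle w,x_j\rangle+b)$.

**Definition 2.1 (Rule).** An *objective* is a Borel function $F:\mathbb R^{n+1}\times\mathbb R^m\to(-\infty,\infty]$. It may depend on $n,r,\epsilon,m$, but not on the data. A *rule* with objective $F$ is a measurable procedure that either fails or returns a minimizer of $h\mapsto F(h,z(h,S))$ with finite value. We denote this value by $V$.

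**Definition 2.2 (Monotone and convex rules).** A rule is *monotone* if $F(h,z')<F(h,z)$ whenever $z'>z$ and $F(h,z)<\infty$. A rule is *convex* if $F$ is jointly convex. A convex rule that is not monotone may return an output only when all minimizers have the same $w$.

The last convention excludes $F\equiv0$, where all learning would take place in the tie-breaking. Monotone rules may break ties in any data-dependent way.

The objective $\sum_j\ell(z_j)+R(h)$ is monotone for every strictly decreasing loss $\ell$, such as the logistic, exponential or sigmoid loss, and for **every** penalty or constraint $R$. Margin maximization in any norm is convex and monotone. So is the constrained logistic regression of Zheng et al. (2023). Hinge and squared losses with convex penalties are convex.

Let $m_{\rm cvx}$, $m_{\rm mon}$ and $m_{\rm both}$ be the least even $m$ for which some rule that is, respectively, convex, monotone or both succeeds with probability at least $0.9$ on every distribution in $\mathcal G(n,r)$.

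## 3. Theory

### 3.1 On Discriminative vs. Generative Linear Classifiers

**Naïve Bayes.** The generative rate is of a known type (Fan and Fan, 2008; Sabato et al., 2010). We prove it in the form needed here, which allows constant $m$ and estimated variances.

**Theorem 3.1 (Naïve Bayes, proof in Appendix A.1).** If $m\ge 8+Cn\log(1/\epsilon)/r^4$, then naïve Bayes succeeds with probability at least $0.9$ on every distribution in $\mathcal G(n,r)$.

**Convex rules.** In the worst case, these rules gain nothing from a larger separation.

**Theorem 3.2 (Convex rules, proof in Appendices A.2 and B).** We have
$$m_{\rm cvx}=\Theta(n),\qquad m_{\rm both}=\Theta(n/\epsilon).$$
More precisely, there are $2n$ fixed distributions in $\mathcal G(n,r)$, with variance ratios polynomial in $n$, that have the following properties. Consider the convex rules if $m\le cn$, or the convex monotone rules if $m\le cn/\epsilon$.

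1. Each such rule succeeds with probability at most $0.1$ on one of the distributions.
2. On each of the distributions, with probability at least $0.9$, all such rules whose objective is invariant under signed permutations of $w$ fail simultaneously.

Part 2 covers ridge, lasso and elastic-net penalties even when the loss and all tuning parameters are chosen using the test error.

**Monotone rules.** A non-convex regularizer can do better, but only by a limited amount.

**Theorem 3.3 (Arbitrary regularizers, proof in Appendices A.3 and D.1).** We have $m_{\rm mon}\le Cn\Lambda^2/(r^2\epsilon)$. Conversely, let $J\ge1$ and $L=\log(nJ/\epsilon)$, and suppose that
$$r^2\le \frac{cn}{L^2},\qquad m\le \frac{cn}{r^2\epsilon L}.$$
Then for any $J$ monotone rules there is a distribution in $\mathcal G(n,r)$ on which, with probability at least $0.9$, none of them succeeds. In particular, $m_{\rm mon}=\widetilde\Theta(n/(r^2\epsilon))$ whenever $r^2\le cn/\Lambda^2$.

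Since all $J$ outputs are bad, no method of selecting among them helps.

The hard distributions use many scales. For $J=1$ their variance ratio is at most $\exp(C\log(1/\epsilon)\log^2n)$. For general $J$ it comes from a Ramsey argument and can be far larger. The dependence on $n$ and $r$, however, already appears with variances like those in the simulation of Zheng et al.

**Proposition 3.1 (Two variance levels, proof in Appendix D.2).** Suppose that $r^2\le cn/\Lambda^2$ and $m\le cn/(r^2\Lambda)$. Every monotone rule succeeds with probability at most $0.1$ on some distribution in $\mathcal G(n,r)$ with all $\sigma_i^2\in\{1,441n\}$.

### 3.2 A Descent Framework for Arbitrary Objectives

An arbitrary objective has no useful optimality conditions, so we work only with its optimal value. Suppose that a rule succeeds for some scale vector $\sigma$. As $\Delta$ varies, its outputs form a large set. Now enlarge most scales and reset the remaining few. On a fresh sample, one of the old outputs has all its margins larger than those it had on its own sample. The optimal value must therefore drop. We arrange for this step to be repeatable within a finite family of scale vectors, which is a contradiction.

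The size of a set $U$ in the unit ball of $\mathbb R^n$ is measured by its Gaussian width
$$\omega(U)=\mathbb E\sup_{u\in U\cup\{0\}}\langle u,\gamma\rangle,\qquad\gamma\sim\mathcal N(0,I_n).$$
Two estimates control the width lost in one step.

**Proposition 3.2 (Random half-spaces, proof in Appendix C.1).** Let $U$ be a finite subset of the unit ball with $\omega(U)\ge\omega_1$. Let $s\ge-1$, $L\ge\max(1,\log m,\log n)$ and $0<\beta\le\omega_1/2$ satisfy
$$\beta\omega_1\ge2000L\,(mQ(s)+L).$$
Let $g_1,\dots,g_m$ be independent standard Gaussian vectors. With probability at least $1-2e^{-L}$,
$$\omega\big(\{u\in U:\langle u,g_j\rangle\ge-s\text{ for all }j\}\big)\ge\omega_1-\beta.$$

For $0<\eta\le1/2$, define the finite set
$$\mathcal T=\Big\{\theta\in\mathbb Z_{\ge0}^n:\ \sum_i(1+\eta/2)^{\theta_i}\le4n\Big\}.$$
For $H\subseteq[n]$, let $\theta^H_i=0$ if $i\in H$, and $\theta_i^H=\theta_i+1$ otherwise. Let $U^H$ be obtained from $U$ by setting the coordinates in $H$ to zero.

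**Proposition 3.3 (Resetting scales, proof in Appendix C.2).** For every $\theta\in\mathcal T$ and every finite $U$ in the unit ball, there is an $H$ with $\theta^H\in\mathcal T$ and $\omega(U^H)\ge(1-\eta)\omega(U)-3$.

## 4. Implications

### 4.1 The Size of the Gap

The coordinatewise KL divergences between the classes sum to $2\|\Delta\|^2$. The separation assumed by Zheng et al. (2023) is therefore $r^2=\Omega(n)$. In this regime, for fixed $\epsilon$, naïve Bayes needs $O(1)$ samples and the best convex rule needs $\Theta(n)$. The classical gap thus holds against all convex rules. A non-convex penalty reduces the requirement to $O(\log^2n)$.

At the weaker separation $r^4=n\log(1/\epsilon)$, naïve Bayes still needs $O(1)$ samples. Here the best monotone rule needs $\widetilde\Theta(\sqrt n/\epsilon)$, so no regularizer closes the gap. Taking $\epsilon=\exp(-n^{1/6})$ gives a separation of $O(1)$ against $\exp(n^{1/6})$.

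### 4.2 The Role of the Variances

Naïve Bayes is the nearest-mean classifier applied after dividing each feature by its estimated within-class standard deviation. Our results show that this estimation step cannot be replaced by the design of a convex or monotone objective. Any fixed invertible affine preprocessing can be absorbed into $F$, so it does not help. A pipeline that estimates scales from the sample is outside Definition 2.1, and it can escape the bounds.

With more classes, even exact marginal standardization can leave the difficulty in place. Our hard distributions have $\mu=0$ and $\|\Delta\|\le4r$, and the proofs allow all scales to be multiplied by a common constant. We may therefore assume $\sigma_i^2(1+\Delta_i^2)\le1$. Add two classes with the same variances and with means $\pm M$, where $\sigma_i^2+(\sigma_i^2\Delta_i^2+M_i^2)/2=1$. In the resulting balanced four-class model, every feature has mean $0$ and variance $1$. The lower bounds still apply to one-versus-one training on the original pair.

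## 5. Related Work

### 5.1 Discriminative vs. Generative Learning

Efron (1975) compared logistic regression with normal discriminant analysis in fixed dimension. The dependence on the dimension was studied by Ng and Jordan (2001) and Zheng et al. (2023).

The closest earlier separation is due to Sabato et al. (2010). For spherical Gaussians and constant error, they obtain $\widetilde\Theta(n/r^2)$ for Euclidean margin-error minimization, against $O(n/r^4)$ for the nearest-mean classifier. Their lower bound concerns the worst minimizer of one objective. Other discriminative methods do well on such data (Mignacco et al., 2020; Chatterji and Long, 2021). Theorem 3.3 shows that, with unknown variances, $n/r^2$ governs the best minimizer of the best monotone objective. It also gives the dependence on $\epsilon$.

### 5.2 Limits of Regularization

Ng (2004) gave a lower bound linear in $n$ for rotation-invariant learners. Celentano and Montanari (2022) established barriers for permutation-invariant convex penalties in regression. Dauber et al. (2020) showed that distribution-independent regularizers cannot explain stochastic gradient descent in convex optimization. Buna et al. (2026) proved lower bounds for interpolating classifiers on Gaussian mixtures with label noise. Theorem 3.3 assumes no symmetry, convexity or interpolation. Algorithms that adapt to feature scales explicitly were developed by Ross et al. (2013).

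The descent argument is in the spirit of the cyclic monotonicity criterion of Rochet (1987). Adding random constraints one at a time is a standard device for perceptron models (Talagrand, 2011). Gaussian comparison was used to locate separability thresholds for mixtures by Deng et al. (2022).

## 6. Conclusion

On Gaussian naïve Bayes data, the generative classifier has an advantage that no convex or monotone objective recovers. We determined the best convex rates up to constants and the best monotone rate up to a factor $O(\Lambda^3)$. The results concern two classes and exact minimizers. They do not cover joint multiclass objectives, early stopping or Bayesian averaging.

## References

- Buna, A., Liu, S. X., and Rebeschini, P. (2026). Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.
- Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*.
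- Chatterji, N. S. and Long, P. M. (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*.
- Dauber, A., Feder, M., Koren, T., and Livni, R. (2020). Can implicit bias explain generalization? Stochastic convex optimization as a case study. *NeurIPS*.
- Deng, Z., Kammoun, A., and Thrampoulidis, C. (2022). A model of double descent for high-dimensional binary linear classification. *Information and Inference*.
- Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. *JASA*.
- Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Annals of Statistics*.
- Graham, R., Rothschild, B., and Spencer, J. (1990). *Ramsey Theory*, 2nd ed. Wiley.
- Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.
- Mignacco, F., Krzakala, F., Lu, Y. M., and Zdeborová, L. (2020). The role of regularization in classification of high-dimensional noisy Gaussian mixture. arXiv:2002.11544.
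- Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.
- Ng, A. Y. and Jordan, M. I. (2001). On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes. *NIPS*.
- Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*.
- Ross, S., Mineiro, P., and Langford, J. (2013). Normalized online learning. *UAI*.
- Sabato, S., Srebro, N., and Tishby, N. (2010). Tight sample complexity of large-margin learning. *NIPS*.
- Talagrand, M. (2011). *Mean Field Models for Spin Glasses*. Springer.
- Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *COLT*.
- Vapnik, V. and Chervonenkis, A. (1974). *Theory of Pattern Recognition*. Nauka.
- Zheng, C., Wu, G., Bao, F., Cao, Y., Li, C., and Zhu, J. (2023). Revisiting discriminative vs. generative classifiers: Theory and implications. *ICML*. arXiv:2302.02334.

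---

# Appendix

We use two standard Gaussian facts.

- If $f$ is $1$-Lipschitz, then $\mathbb Ee^{\lambda(f(\gamma)-\mathbb Ef)}\le e^{\lambda^2/2}$ for all real $\lambda$. Each tail at distance $x$ from the mean is thus at most $e^{-x^2/2}$.
- For $d\ge k$, the singular values of a standard Gaussian $d\times k$ matrix lie within $\sqrt k+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$.

## A. Proofs of the Upper Bounds

Naïve Bayes and least squares are equivariant under coordinatewise affine maps, so for them we take $\mu=0$ and $\sigma=\mathbf 1$. Then $\hat\delta-\Delta$ and $\hat\mu$ are independent $\mathcal N(0,I_n/m)$ vectors, independent of the within-class scatter. A classifier with $b=-\langle w,\hat\mu\rangle$ has error
$$Q\big(\langle w,\Delta-y\hat\mu\rangle/\|w\|\big)\tag{1}$$
on class $y$.

### A.1 Proof of Theorem 3.1

Put $\rho=\|\Delta\|$. Up to a positive factor, $w=D\circ\hat\delta$ with $D_i\sim(m-2)/\chi^2_{m-2}$. For $m\ge8$ we have $\mathbb ED_i^{-1}=1$ and $\mathbb ED_i^2\le4.5$. By Markov's inequality, the following hold together with probability at least $0.9$:
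$$\sum_i\frac{\Delta_i^2}{D_i}\le C\rho^2,\quad|\langle D\circ(\hat\delta-\Delta),\Delta\rangle|\le C\rho,\quad\|w\|^2\le C\Big(\rho^2+\frac nm\Big),\quad|\langle w,\hat\mu\rangle|\le C\|w\|.$$
The first bound and Cauchy–Schwarz give $\sum_iD_i\Delta_i^2\ge\rho^2/C$. Since $\rho$ exceeds a large constant, the second gives $\langle w,\Delta\rangle\ge\rho^2/(2C)$. The argument of $Q$ in (1) is then at least $c\min(r,r^2\sqrt{m/n})-C$. Under the hypotheses this exceeds $\sqrt{2\log(1/\epsilon)}$. ∎

### A.2 Upper Bounds in Theorem 3.2

*Least squares.* Take $F=\sum_j(z_j-1)^2$ and an even $m$ of order $Cn$. Let $\hat\Sigma$ be the within-class sample covariance. With probability at least $0.9$, its eigenvalues lie in $[1/2,2]$, and $\|\hat\delta-\Delta\|\le1$ and $\|\hat\mu\|\le1$. The minimizer is then unique. It has $b=-\langle w,\hat\mu\rangle$ and $w=(\hat\Sigma+\hat\delta\hat\delta^\top)^{-1}\hat\delta$, a positive multiple of $\hat\Sigma^{-1}\hat\delta$. Hence $\langle w,\hat\delta\rangle\ge\|w\|\|\hat\delta\|/4$, and (1) is at most $Q((r-1)/4-2)\le\epsilon$.

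*Maximum margin.* Take $F=-\min_jz_j$ with the constraint $\|w\|\le1$. On a separable sample the minimizer is unique. By the KKT conditions and Carathéodory's theorem, there are at most $n+1$ examples such that every subsample containing them has the same minimizer.

We use the leave-one-out argument of Vapnik and Chervonenkis (1974). Add a test point from class $y$. The Bayes classifier separates all $m+1$ points except with probability at most $(m+1)Q(r)$. The $m/2+1$ points of class $y$ are exchangeable, so the expected error is at most
$$\frac{n+1}{m/2+1}+(m+1)Q(r).$$
For $m=2\lceil50n/\epsilon\rceil$ this is below $\epsilon/10$. Markov's inequality finishes the proof. ∎

### A.3 Upper Bound in Theorem 3.3

Let $k=\lceil8n\Lambda/r^2\rceil\le n$ and $m=2\lceil20k\Lambda/\epsilon\rceil\le e^{3\Lambda}$. Take $F=-\min_jz_j$ with the constraints $\|w\|\le1$ and $\|w\|_0\le k$.

The $k$ largest coordinates of $\Delta$ in absolute value have squared norm at least $8\Lambda$. The Bayes classifier on those coordinates separates the sample except with probability at most $me^{-4\Lambda}\le e^{-\Lambda}$. In that case the output also separates the sample, and it is the maximum-margin classifier of at most $k+1$ examples on some $k$ features.

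We finish by sample compression (Littlestone and Warmuth, 1986). There are at most $n^k(m+1)^{k+1}\le e^{10k\Lambda}$ choices of features and example indices. A bad classifier has error above $\epsilon$ on one of the classes. So each choice yields a bad classifier consistent with the remaining examples with probability at most $(1-\epsilon)^{m/2-k-1}\le e^{-19k\Lambda}$. A union bound completes the proof. ∎

## B. Lower Bounds in Theorem 3.2

### B.1 Notation for All Lower Bounds

From now on $\mu=0$, so $y_jx_j=\sigma\circ(\Delta+g_j)$. Define $t$ by $Q(t)=2\epsilon$. Then $2\le t\le\sqrt{2\Lambda}\le r$. The Gaussian hazard rate is at most $2t$ on $(-\infty,t]$, so
$$Q(t-k/t)\le2e^{2k}\epsilon\qquad(k\ge0).\tag{2}$$

For $h=(w,b)$, put $u=\sigma\circ w$. A good classifier has error at most $2\epsilon$ on each class. Hence $u\ne0$ and
$$\langle u,\Delta\rangle-|b|\ge t\|u\|.\tag{3}$$
Call an outcome *regular* if $r\le\|\Delta\|\le4r$ and $\|g_j\|\le2\sqrt n$ for all $j$. The second condition fails with probability at most $me^{-n/2}$. For a regular outcome and a good $h$,
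$$\|\Delta+g_j\|\le6\sqrt n,\qquad|b|\le4\sqrt n\|u\|,\qquad\|z(h,S)\|_\infty\le10\sqrt n\|u\|.\tag{4}$$

### B.2 The Hard Distributions

Let $A=400n^3$ and $s=t-1/t$. For $i\in[n]$ and $\nu\in\{\pm1\}$, define $P_{i,\nu}\in\mathcal G(n,r)$ by
$$\sigma_i=1/A,\quad\Delta_i=\nu r,\qquad\sigma_l=1,\quad\Delta_l=s/\sqrt{n-1}\quad(l\ne i).$$
For a sample from $P_{i,\nu}$, let $X$ be the $m\times(n-1)$ matrix with entries $y_jx_{jl}$, $l\ne i$. Denote its columns by $X_l$.

**Lemma B.1.** Each of the following holds with probability at least $0.95$.

1. If $m\le cn/\epsilon$, there is an $a$ with $\|a\|\le2$ and $Xa\ge\mathbf 1/t$.
2. If $m\le cn$, then $\|X^\top\lambda\|\ge\|\lambda\|$ for all $\lambda\in\mathbb R^m$.

*Proof.* After a rotation, $X=[s\mathbf 1+\xi,\ G]$, where $\xi\in\mathbb R^m$ and $G\in\mathbb R^{m\times(n-2)}$ are independent and standard Gaussian. Part 2 follows from the singular value bound for $G$.

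For part 1, we seek $a=(1,v)$ with $\|v\|\le1/t$ and $Gv\ge q$, where $q=(1/t-s)\mathbf 1-\xi$. By convex separation, such a $v$ exists if
$$\Phi=\min_{\lambda\ge0,\|\lambda\|=1}\ \max_{\|v\|\le1/t}\ \big(\langle\lambda,Gv\rangle-\langle\lambda,q\rangle\big)\ge0.$$
We apply Gordon's min-max theorem (Thrampoulidis et al., 2015, Theorem 3) conditionally on $\xi$. For compact index sets, it gives $\mathbb P(\Phi<0)\le2\mathbb P(\phi\le0)$. Here $\phi$ is the same min-max with $\langle\lambda,Gv\rangle$ replaced by $\|\lambda\|\langle g,v\rangle+\|v\|\langle g',\lambda\rangle$, for independent standard Gaussian vectors $g,g'$. Choosing $v=g/(t\|g\|)$ gives
$$\phi\ge\|g\|/t-\|(q-g'/t)_+\|.$$
Each entry of $q-g'/t$ has the law of $\sqrt{1+t^{-2}}\,(Z-s')$, with $Z$ standard normal and $s'\ge t-2.5/t\ge3t/8$. From $Q(s'+x)\le Q(s')e^{-s'x}$ and (2),
$$\mathbb E(Z-s')_+^2\le2Q(s')/s'^2\le C\epsilon/t^2.$$
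Thus $t^2\,\mathbb E\|(q-g'/t)_+\|^2\le Cm\epsilon$. Also $\|g\|^2\ge n/2$ with probability at least $0.99$. For small $c$, Markov's inequality gives $\mathbb P(\phi\le0)\le0.02$. ∎

**Lemma B.2.** Let $S$ be a regular sample from $P_{i,+1}$ or $P_{i,-1}$, and consider a convex rule. Assume either that the rule is monotone and the conclusion of Lemma B.1(1) holds, or that $m<n-1$ and the conclusion of Lemma B.1(2) holds.

Suppose that for every $l\ne i$ and $\nu\in\{\pm1\}$ we are given a classifier $h^{l\nu}$ that is good for $P_{l,\nu}$, and a vector $z^{l\nu}$, such that
$$\|z^{l\nu}\|_\infty\le10\sqrt n\|u^{l\nu}\|,\qquad F(h^{l\nu},z^{l\nu})\le v<\infty.$$
Here $u^{l\nu}$ uses the scales of $P_{l,\nu}$. If the rule succeeds on $S$, then $V<v$.

*Proof.* By (3), $\nu r\,u_l^{l\nu}\ge(t-s)\|u^{l\nu}\|=\|u^{l\nu}\|/t$. So $N_{l\nu}=\nu w_l^{l\nu}$ is positive, and $\|u^{l\nu}\|/N_{l\nu}\le rt/A\le n/A$. Put
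$$d^{l\nu}=\frac{z(h^{l\nu},S)-z^{l\nu}}{N_{l\nu}},\qquad\zeta=\frac{20n^{3/2}}A=\frac1{20n^{3/2}}.$$
The coordinates of $w^{l\nu}$ other than $l$ have norm at most $\|u^{l\nu}\|$. Also $|b^{l\nu}|\le4\sqrt n\|u^{l\nu}\|$, and every point of $S$ has norm at most $6\sqrt n$. Therefore
$$\|d^{l\nu}-\nu X_l\|_\infty\le\zeta,\qquad\|w^{l\nu}/N_{l\nu}-\nu e_l\|\le\zeta.\tag{5}$$

For nonzero $\alpha\ge0$, let $(h_\alpha,z_\alpha)$ be the convex combination of the pairs $(h^{l\nu},z^{l\nu})$ with weights proportional to $\alpha_{l\nu}/N_{l\nu}$. Then $F(h_\alpha,z_\alpha)\le v$. Moreover, $z(h_\alpha,S)-z_\alpha$ is a positive multiple of $\sum\alpha_{l\nu}d^{l\nu}$.

*First case.* Take $a$ from Lemma B.1(1) and $\alpha_{l\nu}=(\nu a_l)_+$. By (5), every entry of $\sum\alpha_{l\nu}d^{l\nu}$ is at least $1/t-2\sqrt n\,\zeta>0$. Monotonicity gives $V\le F(h_\alpha,z(h_\alpha,S))<v$.

*Second case.* For every unit vector $\lambda$,
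$$\max_{l,\nu}\langle\lambda,d^{l\nu}\rangle\ge\|X^\top\lambda\|_\infty-\sqrt n\,\zeta\ge\frac1{2\sqrt n}.$$
So the convex hull of the $d^{l\nu}$ contains the ball of radius $1/(2\sqrt n)$ about the origin. Choose $a\in\ker X$ with $\|a\|_1=1$, and put $\alpha^0_{l\nu}=(\nu a_l)_+$. Then $\|\sum\alpha^0_{l\nu}d^{l\nu}\|\le\sqrt n\,\zeta$. This residual can be cancelled by some $\alpha^1\ge0$ of total mass at most $2n\zeta$. For $\alpha=\alpha^0+\alpha^1$ we obtain $z(h_\alpha,S)=z_\alpha$.

If $V\ge v$, then $h_\alpha$ is a minimizer. By (5), its weight vector is a positive multiple of a vector within $5n\zeta=1/(4\sqrt n)$ of $a$, where we set $a_i=0$. Since $\|a\|\ge1/\sqrt n$, it satisfies $|w_i|\le\|w\|/3$. But the second bound of (5) applies to the good output on $S$, with $l=i$, and gives $|w_i|\ge\|w\|/2$. This contradicts the uniqueness of $w$. ∎

### B.3 Proof of the Lower Bounds

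For a monotone convex rule we use part 1 of Lemma B.1. For any other convex rule we use part 2. The sample is regular and satisfies the relevant part with probability at least $0.94$.

*Part 1.* Let $E_{l\nu}$ be the event that a sample from $P_{l,\nu}$ is regular and the rule succeeds. If one of these events is empty, we are done. Otherwise choose an outcome in each, with output $h^{l\nu}$, margins $z^{l\nu}$ and value $v_{l\nu}$, such that
$$\mathbb P(E_{l\nu},\ V<v_{l\nu})\le0.01.$$
To do so, take the least value of $V$ on $E_{l\nu}$ if there is one. If there is none, let the value decrease toward the infimum and use continuity of measure.

Let $(i,\nu)$ maximize $v_{i\nu}$. Lemma B.2 applies with $v=v_{i\nu}$. So the success probability on $P_{i,\nu}$ is at most $0.06+0.01$.

*Part 2.* Suppose that an invariant rule succeeds on a sample from $P_{i,\nu}$ in the event of probability $0.94$ above. Let $h$ be its output and $z$ the margins. Signed permutations of the weights turn $h$ into a good classifier for each of the $2n$ distributions. Paired with the same $z$, each has objective value $V$. Lemma B.2 gives $V<V$, a contradiction. ∎

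## C. Proofs of Section 3.2

### C.1 Proof of Proposition 3.2

*One constraint.* Let $W\subseteq U$ have width $\omega\ge\omega_1/2$, and let $W_g=\{u\in W:\langle u,g\rangle\ge-s\}$. Let $f(\gamma)$ and $f_g(\gamma)$ be the maxima of $\langle u,\gamma\rangle$ over $W\cup\{0\}$ and $W_g\cup\{0\}$. Let $u(\gamma)$ attain $f(\gamma)$, with ties broken in a fixed order.

Set $\kappa=8\sqrt L$ and $\tau=\kappa/\omega$. Since $\omega_1^2\ge2\beta\omega_1\ge4000L^2$, we have $\tau\le1$. For independent standard Gaussian vectors $\gamma,g$, put
$$u_0=u(\gamma),\qquad u_1=u(\gamma+\tau g).$$
The vectors $\gamma_1=(\gamma+\tau g)/\sqrt{1+\tau^2}$ and $\gamma_2=(g-\tau\gamma)/\sqrt{1+\tau^2}$ are independent and standard Gaussian, and
$$Y:=\langle u_1,g\rangle=\frac{\tau f(\gamma_1)+\langle u(\gamma_1),\gamma_2\rangle}{\sqrt{1+\tau^2}}.$$
Thus $\mathbb EY\in[\kappa/\sqrt2,\kappa]$. Conditioning on $\gamma_1$ and using that $f$ is $1$-Lipschitz gives $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/2}$. Hence the event
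$$B=\{Y\notin[1,2\kappa]\}\cup\{\langle u_0,g\rangle<-\kappa\}$$
has probability at most $3e^{-\kappa^2/8}=3e^{-8L}$.

Outside $B$ we have $u_1\in W_g$, because $Y\ge1\ge-s$. The optimality of $u_1$ for $\gamma+\tau g$ then gives
$$f(\gamma)-f_g(\gamma)\le\langle u_0-u_1,\gamma\rangle\le\tau\langle u_1-u_0,g\rangle\le3\tau\kappa\le384L/\omega_1.$$
The difference $f-f_g$ vanishes when $\langle u_0,g\rangle\ge-s$, and it never exceeds $\|\gamma\|$. Averaging over $\gamma$,
$$\omega(W)-\omega(W_g)\le\frac{384L}{\omega_1}\,\xi(g)+\psi(g),\tag{6}$$
where $\xi(g)=\mathbb P_\gamma(\langle u_0,g\rangle<-s)\in[0,1]$ and $\psi(g)=\mathbb E_\gamma\|\gamma\|\mathbf 1_B$.

We have $\mathbb E\xi\le2Q(s)$. For $s\ge0$ this follows from $\|u_0\|\le1$, and for $s<0$ it is trivial. By Cauchy–Schwarz, $\mathbb E\psi\le\sqrt{3n}\,e^{-4L}\le2e^{-3.5L}$.

*All constraints.* Impose the constraints in order. Let $\xi_j,\psi_j$ be the variables in (6) at step $j$. Set both to zero if the width is already below $\omega_1/2$. Since $\mathbb E[e^{\xi_j}\mid g_1,\dots,g_{j-1}]\le e^{4Q(s)}$, Markov's inequality shows that with probability at least $1-2e^{-L}$,
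$$\sum_j\xi_j\le4mQ(s)+L,\qquad\sum_j\psi_j\le2e^{-1.5L}\le2/\omega_1.$$
The last step uses $\omega_1\le\sqrt n$. On this event the right sides of (6) sum to at most
$$\frac{384L(4mQ(s)+L)+2}{\omega_1}\le\beta.$$
By induction on $j$, the width stays at least $\omega_1-\beta\ge\omega_1/2$. ∎

### C.2 Proof of Proposition 3.3

Put each coordinate in $H$ independently with probability $\eta$. Then
$$\mathbb E\sum_i(1+\eta/2)^{\theta_i^H}\le\eta n+(1-\eta)(1+\eta/2)\,4n\le4n(1-\eta/4).$$
By Markov's inequality, $\theta^H\in\mathcal T$ with probability at least $\eta/4$.

Let $u(\gamma)$ maximize $\langle u,\gamma\rangle$ over $U\cup\{0\}$, and put $c_i=\mathbb E[u_i(\gamma)\gamma_i]$. Then $\sum_ic_i=\omega(U)$ and $\sum_ic_i^2\le\mathbb E\|u(\gamma)\|^2\le1$. Zeroing the coordinates of $u(\gamma)$ in $H$ shows that
$$\omega(U^H)\ge\omega(U)-\sum_{i\in H}c_i.$$
The last sum has mean $\eta\,\omega(U)$ and variance at most $\eta$. It exceeds $\eta\,\omega(U)+3$ with probability at most $\eta/9<\eta/4$. So some $H$ satisfies both requirements. ∎

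## D. Lower Bounds for Monotone Rules

### D.1 Proof of the Lower Bound in Theorem 3.3

We use Gallai's theorem (Graham et al., 1990). For every finite $\mathcal T\subset\mathbb Z^n$ and every $J$, there is a $K$ such that each $J$-coloring of $\{0,\dots,K\}^n$ contains a monochromatic set $\theta^0+d\,\mathcal T$, with $d$ a positive integer.

Set
$$\omega_0=\frac{t\sqrt n}{2r},\qquad\eta=\frac1{10t^2},\qquad\beta=\eta\,\omega_0,\qquad A_0=60t\sqrt n,\qquad s=t-\frac1t.$$
Then $\beta\le\omega_0/40$ and $\beta^2=n/(400r^2t^2)$. By (2), $Q(s)\le15\epsilon$. For small $c$, the hypotheses on $r$ and $m$ give
$$\beta\ge\max(3,\sqrt{2L}),\qquad\beta(\omega_0-4\beta)\ge\frac n{50r^2}\ge2000L(mQ(s)+L).\tag{7}$$

The *experiment with scales $\sigma$* draws $\gamma\sim\mathcal N(0,I_n)$, sets $\Delta=(2r/\sqrt n)\gamma$, and then draws the sample. Its outcome is irregular with probability at most $(m+2)e^{-\Omega(n)}\le e^{-L}$. By (3), every good output satisfies
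$$\langle u/\|u\|,\gamma\rangle\ge\omega_0.\tag{8}$$

Suppose, for a contradiction, that on every distribution with $\mu=0$ and $r\le\|\Delta\|\le4r$, the probability that at least one rule succeeds exceeds $0.1$.

**Step 1: reduction to one rule.** Put $p=1/(40J)$, so that $p>4e^{-L}$. In every experiment, with probability at least $0.05$, the outcome is regular and at least one rule succeeds. So for some fixed rule, the outcome is regular and that rule succeeds with probability at least $2p$.

Color each $\theta\in\{0,\dots,K\}^n$ by such a rule for the scales $(A_0^{\theta_i})_i$. Apply Gallai's theorem to the set $\mathcal T$ of Section 3.2. We obtain one rule, a vector $\sigma^0$ and a number $A\ge A_0$ with the following property. For every $\theta\in\mathcal T$, in the experiment with scales $\sigma_i(\theta)=\sigma_i^0A^{\theta_i}$, the event
$$E_\theta=\{\text{the outcome is regular and this rule succeeds}\}$$
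has probability at least $2p$.

When $J=1$, Gallai's theorem is not needed, and we take $\sigma^0=\mathbf 1$ and $A=A_0$. Since $\theta_i\le Ct^2\log n$ on $\mathcal T$, this gives the variance ratio stated in Section 3.1.

**Step 2: a wide set of outputs with small value.** Let $v(\theta)$ be a median of $V$ conditional on $E_\theta$. Fix $\theta\in\mathcal T$ minimizing $v(\theta)$. Let $U_\infty$ consist of the vectors $u/\|u\|$ arising from outcomes in $E_\theta\cap\{V\le v(\theta)\}$.

By (8), $\sup_{u\in U_\infty}\langle u,\gamma\rangle\ge\omega_0$ with probability at least $p>e^{-L}$. Gaussian concentration gives $\omega(U_\infty)\ge\omega_0-\sqrt{2L}$. By (7) and monotone convergence, there is a finite $U\subseteq U_\infty$ with $\omega(U)\ge\omega_0-2\beta$. Attach to each element of $U$ one sample and one output that produced it.

**Step 3: the next scales.** Proposition 3.3 gives an $H$ with $\theta'=\theta^H\in\mathcal T$ and
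$$\omega(U^H)\ge(1-\eta)(\omega_0-2\beta)-3\ge\omega_0-4\beta.$$
Run the experiment for $\theta'$, and mark its variables with primes. By (7) and Proposition 3.2, the elements $\bar u\in U^H$ with $\langle\bar u,g_j'\rangle\ge-s$ for all $j$ form a set of width at least $\omega_0-5\beta$, except with probability $2e^{-L}$.

This set is independent of $\gamma'$. By concentration, except with a further probability $e^{-L}$, it contains a $\bar u$ with $\langle\bar u,\gamma'\rangle\ge\omega_0-6\beta>0$. Equivalently, $\langle\bar u,\Delta'\rangle\ge t-0.6/t$. Thus, with probability at least $1-4e^{-L}$, the new outcome is regular and some $\bar u\in U^H$ satisfies
$$\langle\bar u,\Delta'+g_j'\rangle\ge0.4/t\quad\text{for all }j.\tag{9}$$

**Step 4: the value drops.** Let $S$ and $h=(w,b)$ be attached to an element of $U$ that gives $\bar u$, and write $u=\sigma(\theta)\circ w$. The ratio $\sigma_i(\theta')/\sigma_i(\theta)$ equals $A$ outside $H$ and is at most $1$ on $H$. By (4) and (9), for every $j$,
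$$z_j(h,S')\ge\Big(\frac{0.4A}t-6\sqrt n-4\sqrt n\Big)\|u\|>10\sqrt n\|u\|\ge z_j(h,S).$$
Monotonicity gives
$$F(h,z(h,S'))<F(h,z(h,S))\le v(\theta)\le v(\theta').$$
So any output on $S'$ has value below $v(\theta')$. Hence
$$\mathbb P\big(E_{\theta'},\ V\ge v(\theta')\big)\le4e^{-L}<p.$$
But $v(\theta')$ is a conditional median and $\mathbb P(E_{\theta'})\ge2p$, so this probability is at least $p$. This is a contradiction. ∎

### D.2 Proof of Proposition 3.1

Take $L=\Lambda$ and $A=21\sqrt n$, and keep $\omega_0$ from Appendix D.1. Split $[n]$ into $I_1,I_2$, with sizes differing by at most one. In experiment $k\in\{1,2\}$, the scales are $1$ on $I_k$ and $A$ elsewhere. The vector $\Delta$ equals $(2r/\sqrt n)\gamma$ on $I_k$ and vanishes elsewhere. Outcomes are again irregular with probability at most $e^{-L}$.

Suppose that the claim fails. In both experiments, the event $E_k$ of a regular success then has probability at least $0.05$. Let $v_k$ be a conditional median of $V$, and assume $v_1\le v_2$.

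Take the vectors $u/\|u\|$ arising from $E_1\cap\{V\le v_1\}$, and set their coordinates in $I_2$ to zero. They still satisfy (8), since $\Delta$ is supported on $I_1$. As in Step 2, some finite set $U$ of them has width at least $\omega_1=\omega_0/2$.

Apply Proposition 3.2 with $s=-1$ and $\beta=\omega_1/2$. Its hypothesis holds because $\omega_0^2/8\ge2000L(m+L)$. So with probability at least $1-3e^{-L}$, the outcome of experiment 2 is regular and some $\bar u\in U$ has $\langle\bar u,g'_j\rangle\ge1$ for all $j$.

In passing to experiment 2, the scales on $I_1$ are multiplied by $A$, those on $I_2$ shrink, and $\Delta'$ vanishes on $I_1$. The output $h$ and sample $S$ that produced $\bar u$ therefore satisfy
$$z_j(h,S')\ge(A-10\sqrt n)\|u\|>10\sqrt n\|u\|\ge z_j(h,S).$$
As in Step 4, $\mathbb P(E_2,\ V\ge v_2)\le3e^{-L}<0.025$. This contradicts the choice of $v_2$. ∎
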